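# A Short Proof of the Transferability of Error Bounds under $\mathcal C^1$ Partial Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Lee and Xie proved that, at a nondegenerate critical point of a $\mathcal C^1$-partly smooth function, a generalized error bound holds in the ambient space if and only if it holds on the active manifold with the same gauge. We give one short proof of both the subdifferential and the slope versions of their theorem. It rests on a single inequality comparing the function value at a point with the value at any nearest point of the manifold. Nearest points need not be unique, and no regularity of their choice is required. The inequality shows that the Riemannian gradient is a Fréchet subgradient and that there are no small subgradients off the manifold. The transfer of error bounds and of the Kurdyka–Łojasiewicz property follows directly.

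**Keywords:** error bounds, partial smoothness, nearest points, linear growth, Kurdyka–Łojasiewicz property

## 1 Introduction

Near a critical point, a structured nonsmooth function is often governed by its restriction to a manifold on which it is smooth. Partial smoothness [8] and identifiability [4, 6] make this precise. To use the reduction in convergence analysis, one must know whether error bounds and the Kurdyka–Łojasiewicz (KL) property pass between the function and its restriction.

Wu, Lee and Xie [13, Thms. 4.10 and 4.11] showed that generalized error bounds (GEBs) pass in both directions, even when the manifold is only $\mathcal C^1$. They gave two proofs. Both represent the manifold as a graph, because the nearest-point projection can be multivalued, and both use a compactness argument to establish identifiability.

Their geometric proof adapts results of [2, 11] (see also [10]). It uses two more compactness arguments and convex separation to propagate sharpness and nondegeneracy along the manifold. Their metric proof instead establishes a uniform growth estimate in graph coordinates, then uses it to move descent sequences onto the manifold. This raises a question.

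> *Can one elementary estimate do all of this work?*

For $\mathcal C^2$ manifolds there is a natural candidate. Davis, Drusvyatskiy and Charisopoulos [3, Thms. D.2 and D.3] showed that identifiability implies linear growth away from the nearest point of the manifold, and that the converse holds under prox-regularity. Lewis and Tian [9] studied related growth estimates in metric spaces. We observe that the nearest-point estimate has a direct proof in the $\mathcal C^1$ setting, and that it is the only estimate needed.

The argument has three steps.

- We prove linear growth for an arbitrary choice of nearest points (Lemma 3.2). This is our only subsequence argument. Its device, approximating a small normal vector by subgradients along the manifold, is also used in [13, Lemma 3.5 and Thm. 3.6].
- We deduce from growth that the Riemannian gradient is a Fréchet subgradient. This closes a cycle of inequalities and makes all four stationarity residuals equal on the manifold (Proposition 3.3(a)). This step replaces both the propagation arguments of the geometric proof and the descent sequences of the metric proof. Growth also gives identifiability, as in [3, Thm. D.3] (Proposition 3.3(b)).
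- We finish by treating points on and off the manifold separately, as in [13]. Both versions of the theorem follow together, with the same gauge and the same multiplicative constant (Theorem 4.2).

No result on partial smoothness or identifiability is assumed.

Section 2 recalls textbook facts, and Section 3 proves the growth estimate and its consequences. Sections 4 and 5 treat error bounds and the KL property. Section 6 gives an example and compares the proofs.

## 2 Notation and Preliminaries

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and closed, and $B_\epsilon(x)$ is an open Euclidean ball. We set $\operatorname{dist}(x,\emptyset)=+\infty$. For a convex set $C$, we write $\operatorname{ri}C$ for its relative interior and $\operatorname{par}C$ for the subspace parallel to its affine hull.

### 2.1 Manifolds

We use the standard terminology of [1]. Let $\mathcal M\subseteq\mathbb R^n$ be a $\mathcal C^1$ embedded manifold containing $\bar x$. Near $\bar x$ it is the zero set of a $\mathcal C^1$ map $F$ with surjective Jacobian $\nabla F$. The tangent space $T_x\mathcal M=\ker\nabla F(x)$ consists of the velocities at $x$ of $\mathcal C^1$ curves in $\mathcal M$. The normal space is $N_x\mathcal M=\operatorname{Range}\nabla F(x)^\top$. The projector onto the tangent space,
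$$P_{T_x\mathcal M}=I-\nabla F(x)^\top\bigl(\nabla F(x)\nabla F(x)^\top\bigr)^{-1}\nabla F(x),$$
is continuous in $x$.

The restriction $f|_{\mathcal M}$ is $\mathcal C^1$ around $\bar x$ if it agrees there with a $\mathcal C^1$ function $\tilde f$ defined on an open subset of $\mathbb R^n$. The Riemannian gradient $\nabla_{\mathcal M}f(x)=P_{T_x\mathcal M}\nabla\tilde f(x)$ is then continuous, and
$$f(y)=f(x)+\langle\nabla_{\mathcal M}f(x),y-x\rangle+o(\|y-x\|)\quad\text{as }y\to x\text{ in }\mathcal M.\tag{2.1}$$
Indeed, write $\nabla\tilde f(x)=\nabla_{\mathcal M}f(x)+\nabla F(x)^\top\lambda$. Then (2.1) is the first-order expansion of $\tilde f-\langle\lambda,F\rangle$ at $x$.

Since $\mathcal M$ is locally closed, every $z$ near $\bar x$ has at least one nearest point in $\mathcal M$. **Choose one arbitrarily and call it $\pi(z)$.** For every $x\in\mathcal M$,
$$z-\pi(z)\in N_{\pi(z)}\mathcal M,\qquad\|z-\pi(z)\|\le\|z-x\|,\qquad\|\pi(z)-x\|\le2\|z-x\|.\tag{2.2}$$
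The inclusion follows by differentiating $\|z-\cdot\|^2$ along curves in $\mathcal M$ through $\pi(z)$. The two bounds follow from the definition of $\pi(z)$ and the triangle inequality.

### 2.2 Slope and Variational Analysis

Following [12], the Fréchet subdifferential $\hat\partial f(x)$ at $x\in\operatorname{dom}f$ is the set of $v$ such that
$$f(z)\ge f(x)+\langle v,z-x\rangle+o(\|z-x\|)\quad\text{as }z\to x.$$
It is contained in the limiting subdifferential $\partial f(x)$. We put $\operatorname{crit}f=\{x:0\in\partial f(x)\}$.

The slope of $f$ at $x\in\operatorname{dom}f$ is
$$|\nabla f|(x)=\limsup_{z\to x,\ z\ne x}\frac{\max\{f(x)-f(z),0\}}{\|z-x\|}.$$
Restricting $z$ to $\mathcal M$ defines $|\nabla(f|_{\mathcal M})|(x)$, taken to be $0$ at an isolated point of $\mathcal M$. We use the standard bounds [7, Props. 8.3 and 8.5]
$$\operatorname{dist}(0,\partial f(x))\le|\nabla f|(x)\le\operatorname{dist}(0,\hat\partial f(x)).\tag{2.3}$$
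The second is immediate from the definitions. For the first, if $c>|\nabla f|(x)$, then $x$ locally minimizes $f+c\|\cdot-x\|$. Fermat's rule and the sum rule [12, Thm. 10.1 and Ex. 10.10] then give $v\in\partial f(x)$ with $\|v\|\le c$.

## 3 Partial Smoothness, Linear Growth and Identifiability

We work under the hypotheses of [13, Def. 3.1 and Assumption 1].

**Definition 3.1** ($\mathcal C^1$ partial smoothness). Let $0\in\partial f(\bar x)$. The function $f$ is *$\mathcal C^1$-partly smooth at $\bar x$ for $0$* relative to a $\mathcal C^1$ manifold $\mathcal M\ni\bar x$ if the following hold.

- *Prox-regularity:* there are $\tau>0$ and $\rho\ge0$ such that
$$f(z)\ge f(x)+\langle v,z-x\rangle-\tfrac\rho2\|z-x\|^2\tag{3.1}$$
whenever $x,z\in B_\tau(\bar x)$, $f(x)<f(\bar x)+\tau$ and $v\in\partial f(x)\cap B_\tau(0)$.
- *Restricted smoothness:* $f|_{\mathcal M}$ is $\mathcal C^1$ around $\bar x$.
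- *Sharpness:* $\operatorname{par}\hat\partial f(\bar x)=N_{\bar x}\mathcal M$.
- *Inner semicontinuity:* for each sufficiently small $v\in\partial f(\bar x)$ and each sequence $x_k\to\bar x$ in $\mathcal M$, there are $v_k\in\partial f(x_k)$ with $v_k\to v$.

**Assumption 1.** The conditions of Definition 3.1 hold, and $\bar x$ is *nondegenerate*: $0\in\operatorname{ri}\hat\partial f(\bar x)$.

By sharpness and nondegeneracy, $\hat\partial f(\bar x)$ contains all sufficiently small vectors of $N_{\bar x}\mathcal M$. We can therefore fix $\eta\in(0,\tau/3)$ such that, for every unit vector $u\in N_{\bar x}\mathcal M$,
$$x_k\to\bar x\text{ in }\mathcal M\quad\Longrightarrow\quad\text{there are }v_k\in\partial f(x_k)\text{ with }v_k\to3\eta u.\tag{3.2}$$

**Lemma 3.2** (Linear growth). *Under Assumption 1, every $z$ near $\bar x$ satisfies*
$$f(z)\ge f(\pi(z))+2\eta\|z-\pi(z)\|.\tag{3.3}$$

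*Proof.* Suppose that (3.3) fails along a sequence $z_k\to\bar x$. Then $z_k\ne x_k:=\pi(z_k)$, so we can write $z_k=x_k+t_ku_k$ with $t_k>0$ and $\|u_k\|=1$. By (2.2), we have $x_k\to\bar x$, $t_k\to0$ and $P_{T_{x_k}\mathcal M}u_k=0$. Along a subsequence, $u_k$ therefore converges to a unit vector $u\in N_{\bar x}\mathcal M$.

Take $v_k$ as in (3.2). Since $f(x_k)\to f(\bar x)$ and $3\eta<\tau$, inequality (3.1) applies to $(x_k,v_k)$ for large $k$. It gives
$$2\eta>\frac{f(z_k)-f(x_k)}{t_k}\ge\langle v_k,u_k\rangle-\frac\rho2t_k\longrightarrow3\eta,$$
a contradiction. ∎

This estimate controls the stationarity residuals both on and off the manifold.

**Proposition 3.3.** *Under Assumption 1, there is $\epsilon_0>0$ such that the following hold for all $x\in B_{\epsilon_0}(\bar x)$.*

*(a) If $x\in\mathcal M$, then $\nabla_{\mathcal M}f(x)\in\hat\partial f(x)$ and*
$$\|\nabla_{\mathcal M}f(x)\|=|\nabla(f|_{\mathcal M})|(x)=|\nabla f|(x)=\operatorname{dist}(0,\hat\partial f(x)).$$

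*(b) If $x\notin\mathcal M$ and $f(x)\le f(\bar x)+\eta$, then $\operatorname{dist}(0,\partial f(x))\ge\eta$.*

*Proof.* Choose $\epsilon_0\in(0,\eta]$ with $\rho\epsilon_0\le\eta$, so small that within $B_{\epsilon_0}(\bar x)$ inequality (3.3) holds and $f|_{\mathcal M}$ is $\mathcal C^1$.

**(a)** Put $g=\nabla_{\mathcal M}f(x)$, let $z\to x$ in $\mathbb R^n$, and write $y=\pi(z)$. By (2.2), both $\|z-y\|$ and $\|y-x\|$ are at most $2\|z-x\|$, and $z-y$ is orthogonal to $\nabla_{\mathcal M}f(y)$. Continuity of $\nabla_{\mathcal M}f$ thus gives
$$\langle g,z-y\rangle=\langle g-\nabla_{\mathcal M}f(y),z-y\rangle=o(\|z-x\|).$$
Together with (3.3) and (2.1), this yields
$$f(z)\ge f(y)=f(x)+\langle g,y-x\rangle+o(\|z-x\|)=f(x)+\langle g,z-x\rangle+o(\|z-x\|).$$
Hence $g\in\hat\partial f(x)$, which is the last inequality in the cycle
$$\|g\|\le|\nabla(f|_{\mathcal M})|(x)\le|\nabla f|(x)\le\operatorname{dist}(0,\hat\partial f(x))\le\|g\|.$$
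The first is trivial if $g=0$, and otherwise follows from (2.1) along a curve in $\mathcal M$ leaving $x$ with velocity $-g$. The second holds by definition, and the third is in (2.3).

**(b)** Put $y=\pi(x)$ and $t=\|x-y\|$. By (2.2), $0<t<\epsilon_0$ and $y\in B_{2\epsilon_0}(\bar x)\subseteq B_\tau(\bar x)$. If some $v\in\partial f(x)$ had $\|v\|<\eta$, then (3.3) and (3.1) would give
$$2\eta t\le f(x)-f(y)\le\|v\|t+\tfrac\rho2t^2<2\eta t,$$
which is impossible. ∎

## 4 Transferability of Error Bounds

A *gauge* is a continuous, strictly increasing, unbounded function $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$. For $\epsilon,\nu>0$, put
$$W_{\epsilon,\nu}=\{x\in B_\epsilon(\bar x):f(x)\le f(\bar x)+\nu\}.$$
The next definition collects [13, Defs. 4.1–4.4].

**Definition 4.1** (Generalized error bounds). Let $\bar x\in S\subseteq\mathbb R^n$, let $\phi$ be a gauge, and let $\theta>0$. Each GEB below is said to *hold around $\bar x$ relative to $S$* if it is valid for some $\epsilon,\nu>0$. The *subdifferential GEBs*, on $\mathbb R^n$ and on $\mathcal M$, are
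$$\phi(\operatorname{dist}(x,S))\le\theta\operatorname{dist}(0,\hat\partial f(x))\qquad\forall x\in W_{\epsilon,\nu},\tag{4.1}$$
$$\phi(\operatorname{dist}(x,S\cap\mathcal M))\le\theta\|\nabla_{\mathcal M}f(x)\|\qquad\forall x\in W_{\epsilon,\nu}\cap\mathcal M.\tag{4.2}$$
The *slope GEBs* are
$$\phi(\operatorname{dist}(x,S))\le\theta|\nabla f|(x)\qquad\forall x\in W_{\epsilon,\nu},\tag{4.3}$$
$$\phi(\operatorname{dist}(x,S\cap\mathcal M))\le\theta|\nabla(f|_{\mathcal M})|(x)\qquad\forall x\in W_{\epsilon,\nu}\cap\mathcal M.\tag{4.4}$$

The remaining hypothesis of [13] is the separation of isocost surfaces. It is automatic for $S=\operatorname{argmin}f$.

**Assumption 2.** There is $\sigma>0$ such that $f=f(\bar x)$ on $S\cap B_\sigma(\bar x)$.

**Theorem 4.2** (Main result). *Let $\bar x\in S\subseteq\operatorname{crit}f$, and let Assumptions 1 and 2 hold. If one of the GEBs (4.1)–(4.4) holds around $\bar x$ relative to $S$, then all four hold, with the same $\phi$ and $\theta$.*

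The equivalence of (4.1) and (4.2) is [13, Thm. 4.10], and that of (4.3) and (4.4) is [13, Thm. 4.11].

*Proof.* A GEB stays valid when $\epsilon$ and $\nu$ decrease, so we may assume that
$$\nu\le\eta,\qquad2\epsilon\le\min\{\epsilon_0,\sigma\},\qquad\phi(\epsilon)\le\theta\eta.$$
Fix $x\in W_{\epsilon,\nu}$.

**Case 1: $x\in\mathcal M$.** Every $y\in S\cap B_{2\epsilon}(\bar x)$ satisfies $0\in\partial f(y)$ and $f(y)=f(\bar x)$, so it lies in $\mathcal M$ by Proposition 3.3(b). All other points of $S$ are farther from $x$ than $\bar x\in S\cap\mathcal M$ is. Hence $\operatorname{dist}(x,S)=\operatorname{dist}(x,S\cap\mathcal M)$, and the four inequalities have the same left-hand side at $x$. By Proposition 3.3(a), they also have the same right-hand side. One of them holds at $x$, so all do.

**Case 2: $x\notin\mathcal M$.** Here (4.2) and (4.4) require nothing. Proposition 3.3(b) and (2.3) give
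$$\phi(\operatorname{dist}(x,S))\le\phi(\epsilon)\le\theta\eta\le\theta|\nabla f|(x)\le\theta\operatorname{dist}(0,\hat\partial f(x)),$$
so (4.1) and (4.3) hold at $x$. ∎

## 5 The KL Property

Proposition 3.3 also gives the Euclidean KL transfer in [13, Thm. 5.2]. Its manifold-to-ambient direction holds more generally, by [9, Thm. 5.12].

A *desingularizer* is a gauge $\psi$ with a continuous positive derivative on $(0,\infty)$. The function $f$ has the *KL property at $\bar x$ with desingularizer $\psi$* if, for some $\epsilon,\delta>0$,
$$\psi'(f(x)-f(\bar x))\,|\nabla f|(x)\ge\delta\quad\text{whenever }x\in B_\epsilon(\bar x)\text{ and }0<f(x)-f(\bar x)<\epsilon.\tag{5.1}$$
For $f|_{\mathcal M}$, one takes $x\in\mathcal M$ and uses $|\nabla(f|_{\mathcal M})|$.

**Corollary 5.1.** *Let Assumption 1 hold. If $f$ has the KL property at $\bar x$ with desingularizer $\psi$, then so does $f|_{\mathcal M}$. The converse holds when $\liminf_{t\downarrow0}\psi'(t)>0$, in particular when $\psi$ is concave near $0$.*

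*Proof.* We may assume that $\epsilon\le\min\{\epsilon_0,\eta\}$. At points of $\mathcal M$, the two KL inequalities coincide by Proposition 3.3(a). This proves the first claim. For the converse, decrease $\epsilon$ so that $\psi'\ge c>0$ on $(0,\epsilon)$. Off $\mathcal M$, the left-hand side of (5.1) is then at least $c\eta$, by Proposition 3.3(b) and (2.3). So (5.1) holds with $\min\{\delta,c\eta\}$ in place of $\delta$. ∎

## 6 Discussion

### 6.1 An $\ell_p$-ball Example

Multiple nearest points do occur under Assumption 1. Following [13, Sec. 6.1], take $1<p<2$ and let $f(x)=-x_1$ on the unit $\ell_p$-ball of $\mathbb R^2$, with $f=+\infty$ elsewhere. The active manifold at $\bar x=(1,0)$ is the unit $\ell_p$-sphere.

Fix $z=(1-t,0)$ with $0<t<1$. Its squared distance to the point $((1-|s|^p)^{1/p},s)\in\mathcal M$ is
$$t^2-\tfrac{2t}{p}|s|^p+O(s^2),$$
which is less than $t^2$ for small $s\ne0$. No nearest point of $z$ lies on the horizontal axis, so by symmetry there are at least two. This does not affect the proof, which uses $\pi$ only through (2.2).

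### 6.2 Comparison with the Earlier Proofs

The table shows what takes the place of each main ingredient of [13].

| Ingredient of [13] | Used in | Replacement |
|---|---|---|
| Graph representation and the associated retraction-like map (Lemma 2.1) | both proofs | any nearest point |
| Identifiability by a separate compactness argument (Lemma 3.5) | both proofs | one chain of inequalities, Proposition 3.3(b) |
| Stability of sharpness (Prop. 3.2) | geometric proof | not needed |
| Projection of subgradients and persistence of the relative interior condition (Prop. 2.2, Lemmas 4.7–4.9) | geometric proof | the first-order expansion in Proposition 3.3(a) |
| Uniform inner semicontinuity and growth in graph coordinates (Thm. 3.6) | metric proof | Lemma 3.2 |
| Moving descent sequences onto $\mathcal M$, with a loss in $\theta$ (proof of Thm. 4.11) | metric proof | not needed |

The elementary identity $\operatorname{dist}(x,S)=\operatorname{dist}(x,S\cap\mathcal M)$ is obtained as in [13, Lemma 4.6]. Sharpness, nondegeneracy and inner semicontinuity enter our proof only once, through (3.2) in Lemma 3.2.
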